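# Dynamic Fair Division with Comparisons of Small Bundles

Claude

*Autonomous unpublished manuscript*

## Abstract

Items arrive one at a time and must be divided on the spot among $n$ additive agents. Values are independent, and each agent has her own unknown continuous distribution. Benadè, Halpern and Psomas showed that comparisons of single items yield envy-freeness and a constant approximation to Pareto efficiency, and that this constant cannot approach 1.

We determine how far the guarantee improves when agents can compare any two sets of at most $k$ items seen so far. Among algorithms that are envy-free with high probability as the number of items grows, the best approximation is $1-\Theta(1/k)$. Thus no fixed $k$ gives arbitrarily good efficiency. If all agents must receive asymptotically equal numbers of items, as in the earlier algorithms, the best approximation is only $1-\Theta(1/\sqrt k)$. The impossibility results hold for every $k$, the matching algorithms require $k$ to exceed an absolute constant, and no constant depends on $n\ge2$.

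## 1 Introduction

A food bank must send each donation to a pantry before it knows what will arrive next. A pantry may be unable to put a number on a delivery, yet able to say that it prefers today's rice to last week's apples. Benadè, Halpern and Psomas [BHP22] studied what such answers achieve when values are random. For identically distributed agents, they give envy-freeness and nearly optimal welfare. For non-identical agents, they give envy-freeness and a $(1/e-\varepsilon)$-approximation to Pareto efficiency, while no envy-free algorithm beats $(1+\sqrt5)/4$ even for two agents.

That impossibility rests on confusing an agent who values all items almost equally with one who finds some items nearly worthless. One more question separates them: would you trade this good item for those two poor ones? It is therefore natural to hope that comparisons of small sets remove the obstacle. We ask whether they do, and how efficiency depends on the size of the sets.

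### 1.1 Our Contribution

We allow any number of comparisons between sets of at most $k$ items that have already arrived. Call an algorithm *balanced* if each agent receives $T/n+o(T)$ of the first $T$ items. For independent continuous values and every $n\ge2$, we prove the following bounds on the approximation to Pareto efficiency.

| Algorithms | Impossible ($k\ge1$) | Achievable with envy-freeness ($k>3600$) |
|---|---|---|
| Envy-free | $1-\frac1{2000k}$ (Theorem 5) | $1-\frac{1500}{k}$ (Theorem 7) |
| Balanced | $1-\frac1{60\sqrt k}$ (Theorem 10) | $1-\frac{60}{\sqrt k}$ (Theorem 11) |

So a loss of $\varepsilon$ calls for sets of size $\Theta(1/\varepsilon)$, and for sets of size $\Theta(1/\varepsilon^2)$ if the algorithm is balanced. The impossibility results hold even offline. We have not optimized the constants, and we make no claim about running time.

The rate $1/k$ cannot be obtained by estimating valuations to within $1/k$. When an agent's values drop by a factor much larger than $k$, comparisons need not reveal the depth of the drop. The items below it may carry almost all of her total value or almost none. Our algorithm arranges that this uncertainty has little effect on efficiency, and Theorem 10 shows that the optimal rate requires unequal numbers of items. Independence is also essential: with arbitrarily correlated agents, no $k$ improves on the trivial factor $1/n$ (Proposition 12).

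### 1.2 Related Work

The closest work is [BHP22]. We recall comparisons of small sets being suggested in its closing discussion, and claim no credit for the question. We borrow two of its methods: analyzing an ideal rule and then simulating it on all but $o(T)$ items, and coupling instances that produce identical answers. Its hard instances can be told apart once $k\ge2$.

Dickerson et al. [DGK+14] introduced the argument that turns a per-item advantage into envy-freeness with high probability. For known non-identical distributions with interval support and densities bounded above and below, Bai and Gölz [BG22] obtain envy-freeness and exact Pareto efficiency. They use Sperner's lemma to find multipliers that equalize the agents' winning probabilities. Our balanced algorithm adapts their idea, and our optimal algorithm equalizes a different quantity. Halpern, Psomas and Zhang [HPZ26] add Bayesian incentive compatibility, again with known distributions in the non-identical case. Online division with observed values is studied in [BKPP18, ZP20].

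Bu et al. [BLL+24] study offline fair division through bundle comparisons, with recent progress on EF1 [LLTZ26] and maximin shares [LLT+26]. That line of work counts queries and does not restrict the size of the sets compared.

## 2 Preliminaries

There are $n\ge2$ additive agents. Item $t=1,2,\dots$ has value $v_{i,t}\sim D_i$ for agent $i$, where $D_i$ is an atomless distribution on $[0,1]$. Except in Section 6, all values are independent.

A *$k$-query* asks an agent which of two sets she prefers. Each set has at most $k$ items, chosen among all items that have arrived, including the fresh one. A *$k$-query algorithm* learns only through such queries and assigns each item irrevocably on arrival. It knows neither the distributions nor the horizon.

Let $A=(A_1,\dots,A_n)$ be the allocation of the first $T$ items. It is *envy-free* (EF) if $v_i(A_i)\ge v_i(A_j)$ for all $i,j$. It is *$c$-PO* if no allocation $A'$ has $v_i(A'_i)\ge v_i(A_i)/c$ for all $i$, with one inequality strict. A guarantee holds *with high probability* if, on every fixed instance, its probability tends to 1 as $T\to\infty$. An algorithm is *balanced* if, on every instance, $|A_i|/T\to1/n$ in probability for all $i$.

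Write $v_{i,t}=f_i(X_{i,t})$, where the *positions* $X_{i,t}$ are independent and uniform on $(0,1)$, and
$$f_i(x)=\inf\{v:\Pr[v_{i,t}>v]\le x\}.$$
The function $f_i$ is positive, strictly decreasing and right-continuous, so small positions are good. We drop the subscripts $i$ and $t$ when they are clear.

We use two standard results.

* **KKM lemma** [KKM29]. Let $C_1,\dots,C_n$ be closed subsets of a simplex $\{z\ge0:\sum_i z_i=J\}$. If every point $z$ lies in some $C_i$ with $z_i>0$, then the sets have a common point.
* **DKW inequality** [Mas90]. The empirical CDF of $t$ i.i.d. samples deviates from the true CDF by more than $\delta$ somewhere with probability at most $2e^{-2t\delta^2}$.

## 3 Ideal Cell-Based Algorithms

In this section and in both algorithms, $k>3600$ and $L=100nk^2$. *Cell* $l$ is the interval of positions $((l-1)/L,\,l/L]$. For a fixed agent, write $f_l=f(l/L)$ for $1\le l<L$.

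A *cell rule* sees each agent's cell for one item and selects a possibly random winner $I$. Agent $i$'s *mass* is $m_i=\Pr[I=i]$, and her *share* is $s_i=\mathbb E[v_i\mathbf 1\{I=i\}]/\mathbb E[v_i]$. We call the rule

* *monotone* if improving an agent's cell never lowers her chance of winning and never raises anyone else's;
* *fair* if $\mathbb E[v_i\mathbf 1\{I=i\}]\ge\mathbb E[v_i\mathbf 1\{I=j\}]$ for all $i,j$;
* *$c$-efficient* if $\mathbb E[\lambda_Iv_I]\ge c\,\mathbb E[\max_i\lambda_iv_i]$ for some nonzero vector $\lambda\ge0$.

**Lemma 1.** *A monotone rule has $s_i\ge m_i$ for all $i$. It is fair if $s_i\ge\min\{1/2,\max_jm_j\}$ for all $i$.*

**Sketches.** Our rules use only partial knowledge of the distributions. A *sketch* is a rational vector $g_1>\dots>g_{L-1}>0$ with $g_l/g_{l+1}\le k$ for all $l$. For $j<l$, put $R_{jl}(g)=\min\{g_j/g_l,k\}$, and define $R_{jl}(f)$ likewise. The sketch is *accurate* if
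$$|\ln R_{jl}(g)-\ln R_{jl}(f)|\le12/k\qquad\text{for all }j<l.$$
Let $d_j=|\{l:g_l>(k/2)g_j\}|$, which counts the grid points too valuable to be measured reliably against point $j$. It is nondecreasing in $j$, and $d_j<j$.

**Bidding rules.** Extend each agent's sketch to a piecewise linear function with $g(l/L)=g_l$, $g(0)=2g_1$ and $g(1)=0$. A *bidding rule* has weights $w_i\ge0$, not all zero, flag probabilities $\pi_i$, and an order on the agents.

For each agent it draws $Y_i$ uniformly from her cell. She *flags* the item if $Y_i<\pi_i$, and she *bids* $b_i=w_ig_i(Y_i)$. The item goes to the first agent who flags it, or to the highest bidder if nobody does.

Decreasing $Y_i$ either leaves the winner unchanged or makes $i$ the winner, so the rule is monotone. Similarly, $m_i$ is nondecreasing in $w_i,\pi_i$ and nonincreasing in the other agents' parameters. The $Y_i$ are independent and uniform, so the masses depend only on the sketches, the parameters and the order. They are continuous in $(w,\pi)$, because ties for the highest bid have probability zero.

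**Lemma 2.** *Fix an agent with an accurate sketch, and an index $1\le r<L$.*

*(a) For $l<r$, we have $f_l/f_r\ge e^{-12/k}\min\{g_l/g_r,k\}$. In particular, $f_l\ge e^{-12/k}(k/2)f_r\ge(k/3)f_r$ for $l\le d_r$.*

*(b) Suppose $wg_r\le1$, and put $\lambda=wg_r/f_r$. There is a random variable $\Delta\ge0$ with $\mathbb E\Delta\le k/L$ such that, outside the first $d_r+1$ cells, $b\le k/2$ and $|\lambda v-b|\le13(1+b)/k+\Delta$.*

To prove efficiency, we split each scaled value in two. One part is close to a quantity that the rule nearly maximizes. The other may be arbitrarily large, but its owner receives almost all of it.

**Lemma 3.** *Let $\lambda\ge0$ be nonzero and $P\in[0,1]$. Let $V_i,B_i,\Delta_i$ be bounded nonnegative random variables with $V_i\le\lambda_iv_i$ and $\mu:=\mathbb E\max_iB_i>0$. Suppose that*

1. *$\mathbb E[(\lambda_iv_i-V_i)\mathbf 1\{I=i\}]\ge(1-P)\,\mathbb E[\lambda_iv_i-V_i]$ for all $i$;*
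2. *$\mathbb E B_I\ge(1-P)\mu$;*
3. *$|V_i-B_i|\le13(1+B_i)/k+\Delta_i$ for all $i$, and $\sum_i\mathbb E\Delta_i\le1/k$.*

*Then the rule is $c$-efficient for $c=1-P-28(1+1/\mu)/k$.*

Finally, queries suffice to simulate these ideal rules.

**Lemma 4.** *Let $2/k<c\le1$, and assign a cell rule to every profile of sketches. Suppose the rule is fair and $c$-efficient whenever all the sketches are accurate. Then some $k$-query algorithm is EF and $(c-2/k)$-PO with high probability. If every assigned rule has all masses equal to $1/n$, the algorithm is balanced.*

Appendix A proves these four lemmas.

## 4 Envy-Free Algorithms

We first show that no fixed $k$ suffices.

**Theorem 5.** *For all $n\ge2$ and $k\ge1$, no $k$-query algorithm is EF and $(1-\frac1{2000k})$-PO with high probability, even if it may postpone all assignments until time $T$.*

Fix $p\in(0,\frac1{2n}]$, and call item $t$ *top* for agent $i$ if $X_{i,t}<p$. In our hard instances, queries can reveal which items are top, but not how much this matters to each agent. The next lemma finds agents who miss top items that they could all receive simultaneously. We then make these the agents who care most about top items.

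**Lemma 6.** *Let $a=np$, $\nu=\lceil n/10\rceil$ and $K=\lfloor apT/10\rfloor$. With high probability, every allocation $A$ admits a set $S$ of $\nu$ agents and sets $M_i$ of $K$ items, for $i\in S$, with the following property. Each item of $M_i$ is top for $i$, is top for no other member of $S$, and lies outside $A_i$.*

The rate in Theorem 5 is optimal.

**Theorem 7.** *For all $n\ge2$ and $k>3600$, some $k$-query algorithm is EF and $(1-1500/k)$-PO with high probability.*

An agent whose bids are measured against grid point $j$ must flag her first $d_j+1$ cells, and we need the total flag probability to be $O(1/k)$. The useful observation is that a large $d_j$ certifies that much of her value lies in a few cells. Such an agent can be kept free of envy with a small mass.

Call an index $j$ *tame* for an agent if $d_j\le100(1+j/k)$. Every $j\le100$ is tame. For $j\le L-2$, let $j^+$ be the first tame index after $j$, or $L-1$ if there is none. Set $h_j=0$ for $0\le j<100$, and
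$$h_j=\gamma\min\Big\{\frac{k\,d_{j^+}}{18L},\ \frac23\Big\}\qquad\text{for }100\le j\le L-2.$$
Each agent has her own factor $\gamma\in[0.9,1]$. We choose these factors so that **no positive number occurs in the sequences of two different agents**, which is possible because the sequences are finite. Each sequence is nondecreasing, and $h_j=h_{j-1}$ whenever $j$ is not tame.

**Lemma 8.** *If an agent's sketch is accurate, her first $j$ cells contribute at least a fraction $h_j/0.9$ of her expected value, for every $j\le L-2$.*

We equalize, across agents, the larger of the mass and the certified share $h_j$. Flags at tame indices are cheap. At other indices, an agent's flags can be charged to her mass unless her certified share equals the common score. By the choice of $\gamma$, at most one agent is in that situation.

**Lemma 9.** *Every profile of sketches has a bidding rule that is fair and $(1-1480/k)$-efficient whenever the sketches are accurate.*

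Theorem 7 follows from Lemmas 4 and 9. The remaining proofs for this section are in Appendix B.

## 5 Balanced Algorithms

The algorithms of [BHP22] are balanced, and so is the equalizing-multiplier rule of [BG22]. With bounded queries, this property has a cost.

**Theorem 10.** *For all $n\ge2$ and $k\ge1$, no balanced $k$-query algorithm is $(1-\frac1{60\sqrt k})$-PO with high probability. This holds without any envy constraint, and even if assignments may be postponed until time $T$.*

To see where the square root comes from, let top items have probability $a/n$ and value about 1. Let the other items be worth either almost nothing or about $1/k$, depending on the agent. Agents of the first kind gain a fraction of order $a$ by winning contested top items. They can pay with the ordinary items that balance forced on them, and these give agents of the second kind a gain of order $1/(ka)$. The two gains match at $a\approx1/\sqrt k$.

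**Theorem 11.** *For all $n\ge2$ and $k>3600$, some balanced $k$-query algorithm is EF and $(1-60/\sqrt k)$-PO with high probability.*

Both theorems are proved in Appendix C.

## 6 Correlated Agents

Now let an item's values be correlated across agents, with items still i.i.d. and marginals still atomless. An EF allocation gives each agent at least $1/n$ of her total value, so it is $1/n$-PO. Bounded queries cannot improve on this, even where envy-freeness is easy to obtain.

**Proposition 12.** *For all $n\ge2$, $k\ge1$ and $c>1/n$, there is a finite family of correlated instances such that a 1-query algorithm is EF with high probability on all of them, but no $k$-query algorithm is EF and $c$-PO with high probability on all of them.*

The proof is in Appendix D.

## 7 Conclusion

For independent agents, comparisons of $k$ items reduce the efficiency loss of envy-free algorithms to $\Theta(1/k)$ and no further. Requiring equal numbers of items raises it to $\Theta(1/\sqrt k)$.

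Three questions remain. Our constants say little about the exact optimum for small $k$, such as $k=2$. Our algorithms remember all past items, and we do not know how much memory is necessary. Finally, our efficiency guarantee uses instance-dependent welfare weights, and does not address a prescribed objective such as Nash welfare.

## References

[BG22] Y. Bai and P. Gölz. Envy-free and Pareto-optimal allocations for agents with asymmetric random valuations. IJCAI 2022.

[BHP22] G. Benadè, D. Halpern and A. Psomas. Dynamic fair division with partial information. NeurIPS 2022. Journal version: *Operations Research* 73(4):1876–1896, 2025.

[BKPP18] G. Benadè, A. Kazachkov, A. Procaccia and A. Psomas. How to make envy vanish over time. EC 2018.

[BLL+24] X. Bu, Z. Li, S. Liu, J. Song and B. Tao. Fair division of indivisible goods with comparison-based queries. arXiv:2404.18133.

[DGK+14] J. Dickerson, J. Goldman, J. Karp, A. Procaccia and T. Sandholm. The computational rise and fall of fairness. AAAI 2014.

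[HPZ26] D. Halpern, A. Psomas and S. Zhang. Truthful fair division under stochastic valuations. arXiv:2602.12359.

[KKM29] B. Knaster, C. Kuratowski and S. Mazurkiewicz. Ein Beweis des Fixpunktsatzes für $n$-dimensionale Simplexe. *Fundamenta Mathematicae* 14, 1929.

[LLT+26] Z. Lin, S. Liu, B. Tao, X. Wu and Y. Zhang. $(1-\varepsilon)$-MMS allocations. arXiv:2611.33052.

[LLTZ26] Z. Lin, S. Liu, B. Tao and S. Zhou. Logarithmic comparison-query complexity for EF1 allocations. arXiv:2611.04753.

[Mas90] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability* 18(3), 1990.

[ZP20] D. Zeng and A. Psomas. Fairness-efficiency tradeoffs in dynamic fair division. EC 2020.

# Appendix

## A Proofs Missing from Section 3

### A.1 Proof of Lemma 1

Both $v_i$ and $\Pr[I=i\mid X_i]$ are nonincreasing in $X_i$, while $\Pr[I=j\mid X_i]$ is nondecreasing for $j\ne i$. Chebyshev's association inequality gives $s_i\ge m_i$ and
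$$\mathbb E[v_i\mathbf 1\{I=j\}]\le m_j\,\mathbb E[v_i].$$
The left side is also at most $(1-s_i)\mathbb E[v_i]$. So either $s_i\ge\max_jm_j$ or $s_i\ge1/2$ gives the fairness inequalities of agent $i$. ∎

### A.2 Proof of Lemma 2

Part (a) follows from accuracy, since $f_l/f_r\ge R_{lr}(f)$.

For (b), set $f_L=g_L=0$. We claim that
$$|\lambda f_l-wg_l|\le13(1+wg_l)/k\qquad\text{for }d_r<l\le L.\tag{1}$$
This is trivial for $l=r$ and $l=L$.

If $d_r<l<r$, then $R_{lr}(g)\le k/2$, so $R_{lr}(f)<k$. Neither ratio is truncated. Hence $\lambda f_l$ and $wg_l$ agree within a factor $e^{12/k}\le1+13/k$.

If $r<l<L$, then $\max\{f_l/f_r,1/k\}$ and $\max\{g_l/g_r,1/k\}$ lie in $(0,1]$ and agree within a factor $e^{12/k}$. They therefore differ by at most $12/k$, and $|f_l/f_r-g_l/g_r|\le13/k$. Multiplying by $wg_r\le1$ proves (1).

In a cell $l\ge d_r+2$, we have $\lambda v\in[\lambda f_l,\lambda f_{l-1}]$ and $b\in[wg_l,wg_{l-1}]$. In particular, $b\le wg_{d_r+1}\le k/2$. Put $\Delta=2w(g_{l-1}-g_l)$ on these cells and $\Delta=0$ elsewhere. Applying (1) at both endpoints gives the stated error bound. The expectation telescopes to $\mathbb E\Delta=2wg_{d_r+1}/L\le k/L$. ∎

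### A.3 Proof of Lemma 3

Assume $c>0$, and let $\xi=14(1+\mu)/k$, so that $c=1-P-2\xi/\mu$. By condition 3, both $|V_I-B_I|$ and $|\max_iV_i-\max_iB_i|$ are at most
$$13(1+\max_iB_i)/k+\sum_i\Delta_i,$$
whose expectation is at most $\xi$. Condition 2 then gives
$$\mathbb EV_I\ge(1-P)\mu-\xi\ge c(\mu+\xi)\ge c\,\mathbb E\max_iV_i.$$
Adding condition 1 over all agents,
$$\mathbb E[\lambda_Iv_I]\ge c\Big(\mathbb E\max_iV_i+\sum_i\mathbb E[\lambda_iv_i-V_i]\Big)\ge c\,\mathbb E\max_i\lambda_iv_i.\qquad∎$$

### A.4 Proof of Lemma 4

Let $\delta=3/k$. Measure the distance between two arrays of ratios by the largest absolute difference of their logarithms. Fix an enumeration of all sketches, and start each agent with the first. At time $t$, the algorithm performs steps 1–3 for each agent and then step 4.

1. Sort the $t$ items, best first. For $1\le j<L$, let $H_j$ be the $k$ items immediately after rank $\lceil t(j/L+t^{-1/4})\rceil$. If these groups do not all exist or are not disjoint, skip steps 2 and 3.
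2. For $j<l$, let $\hat R_{jl}$ be the largest fraction $x/y$, with $x,y\in\{1,\dots,k\}$, such that the first $y$ items of $H_j$ are preferred to the first $x$ items of $H_l$. The pair $x=y=1$ always qualifies.
3. If the current sketch $g$ has $R(g)$ farther than $3\delta$ from $\hat R$, replace it with the first sketch whose array is within $\delta$ of $\hat R$, if there is one.
4. Estimate each agent's cell for the fresh item as $\lceil L\cdot\mathrm{rank}/t\rceil$. With probability $1-1/k$, apply the rule assigned to the current sketches. Otherwise, choose uniformly among the agents with the best estimated cell.

**The sketches stabilize.** By DKW and Borel–Cantelli, almost surely for all large $t$, every item's position is within $t^{-1/3}$ of its rank divided by $t$. The positions in $H_j$ therefore approach $j/L$ from above, and their values approach $f_j$.

Fix $j<l$ and let $\rho=R_{jl}(f)$. Each of the finitely many fractions $x/y>\rho$ eventually fails the test in step 2. On the other hand, take $y=\lfloor k/\rho\rfloor$ and $x=\lceil y\rho\rceil-1$. Since $k/2\le y\rho\le k$, both lie in $\{1,\dots,k\}$, and
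$$(1-2/k)\rho\le x/y<\rho.$$
This fraction eventually passes. So from some time on, $\hat R$ is within $-\ln(1-2/k)<\delta$ of $R(f)$.

There are sketches with $R(g)$ arbitrarily close to $R(f)$. Indeed, truncating consecutive ratios of $f$ at $k$ preserves $R(f)$, and we may then approximate those ratios by rationals in $(1,k]$. Hence, from that time on, a replacement exists whenever it is needed.

A replacement is within $2\delta$ of $R(f)$, so it is within $3\delta$ of every later $\hat R$ and is never replaced again. The final sketch, whether or not it was a replacement, is within $4\delta=12/k$ of $R(f)$. It is therefore accurate.

**The limiting allocation.** For large $t$, a cell is misestimated only if the position is within $t^{-1/3}$ of a grid point. Almost surely this affects $o(T)$ items.

For each of the countably many sketch profiles, consider running step 4 with that fixed profile, the true cells and the same random numbers. The strong law holds for all these processes simultaneously. Our algorithm agrees with the process of its final profile on all but $o(T)$ items. Thus $v_i(A_j)/T$ and $|A_j|/T$ converge almost surely to their expectations under the corresponding mixed rule.

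The best-cell rule is monotone and has masses $1/n$. Its shares strictly exceed $1/n$, because $f_i$ is strictly decreasing and the winning probability is not constant in $X_i$. By the proof of Lemma 1, its fairness inequalities are strict. So are those of the mixture, and $A$ is eventually EF.

For the weights $\lambda$ that certify efficiency of the final rule,
$$\lim_{T\to\infty}\frac{\sum_i\lambda_iv_i(A_i)}{\sum_{t\le T}\max_i\lambda_iv_{i,t}}\ge(1-1/k)c>c-2/k.$$
The denominator bounds the weighted welfare of every allocation, so $A$ is eventually $(c-2/k)$-PO. The claim about balance follows from the convergence of $|A_j|/T$. ∎

## B Proofs Missing from Section 4

### B.1 Proof of Theorem 5

**Two families of instances.** Let $\theta=1/(2k)$, and consider values of the form
$$3v_{i,t}=\alpha_i+\beta_i\mathbf 1\{X_{i,t}<p\}+\epsilon(1-X_{i,t}),\qquad\epsilon>0.$$
In the *flat family*, $\alpha_i=1$ and $k\epsilon<\beta_i\le\theta$. In the *steep family*, which we use in Appendix C, $\beta_i=1$ and $k\epsilon<\alpha_i\le\theta$. All these distributions are atomless and supported in $[0,1]$. We omit the factor 3 from now on.

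In the flat family, a $k$-query is decided first by the number of items, then by the number of top items, and last by the sum of $1-X_{i,t}$. This follows from $k\beta_i+k\epsilon<1$ and $k\epsilon<\beta_i$. In the steep family, the first two criteria exchange places.

Fix $p$ and a family, and use the same positions and algorithmic randomness in all its instances. The answers then coincide, so the algorithm produces *the same allocation* $A$ in all of them.

**Envy-freeness forces balance.** Suppose an algorithm contradicts the theorem. Take the flat family with $p=1/(2n)$. When all $\beta_i=\beta$, envy-freeness implies $|A_j|\le(1+2\beta)|A_i|$. Since $\beta$ may be arbitrarily small and $A$ does not depend on it, $|A_i|=T/n+o(T)$ with high probability.

**An improvement.** Fix a small $\tau>0$ and put $\epsilon=\tau/(2k)$. For each set $S$ of $\nu$ agents, take the instance with $\beta_i=\theta$ on $S$ and $\beta_i=\tau$ elsewhere. There are finitely many such instances, so with high probability $A$ is $(1-\frac1{2000k})$-PO in all of them.

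Consider the instance of the set $S$ given by Lemma 6, where $K=\lfloor T/(40n)\rfloor$. For now ignore the terms in $\tau$ and $\epsilon$, which contribute at most $2\tau T$ to any bundle.

Each $i\in S$ keeps the top items she holds and receives $M_i$. These sets are disjoint across $S$, and each such agent now has at most $(\frac12+\frac1{40})\frac Tn+o(T)$ items. Distribute all other items so that each $i\in S$ ends with $|A_i|-\lfloor\theta K/2\rfloor$ items. Each outsider gets her old number of items plus an equal part of the surplus, up to rounding. Up to $o(T)$ terms:

* A member of $S$ had utility at most $3T/(2n)$, and gains at least $\theta K/2=\theta T/(80n)$.
* An outsider had utility $T/n$, and gains at least $\frac\nu n\cdot\frac{\theta K}2\ge\theta T/(800n)$.

Every agent thus improves by a factor of at least $1+\frac1{1600k}-o(1)$. If $\tau$ is small enough in terms of $n$ and $k$, the true factors exceed $1+\frac1{1999k}\ge(1-\frac1{2000k})^{-1}$ for large $T$. This is a contradiction. ∎

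### B.2 Proof of Lemma 6

By the law of large numbers, each of the $2^n$ patterns of top and non-top occurs with its expected frequency, up to $o(T)$ items. Assume this, and fix an allocation.

Agent $i$ *misses* an item if it is top for her and outside $A_i$. Let $S$ consist of the $\nu$ agents with the most misses. Let $Q$ consist of the outsiders and a member of $S$ with the fewest misses. Then $q:=|Q|$ satisfies $q-1=n-\nu\ge n/2$.

An item that is top for $r\ge1$ members of $Q$ causes at least $r-1$ misses in $Q$. So, up to $o(1)$, the number of misses in $Q$ per item is at least
$$qp-1+(1-p)^q\ge\binom q2p^2-\binom q3p^3\ge\frac56\binom q2p^2,$$
using $qp\le1/2$. Every member of $S$ has at least the average number of misses in $Q$, which is at least $\frac5{24}apT-o(T)$.

Of these items, at most $(\nu-1)p^2T+o(T)\le\frac1{10}apT+o(T)$ are top for another member of $S$. Since $\frac5{24}-\frac1{10}>\frac1{10}$, at least $K$ remain for large $T$. ∎

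### B.3 Proof of Lemma 8

We may assume $j\ge100$. We may also assume that $j$ is tame, since moving back to the preceding tame index preserves $h_j$. Let $m=j^+$ and $\psi=kd_m/L$. If $\psi=0$ there is nothing to prove. Put
$$F=\sum_{l\le j}f_l,\qquad G=\sum_{j<l<m}f_l.$$

An index $l$ with $j<l<m$ is not tame, so $\lceil100l/k\rceil\le d_l$. By Lemma 2(a), $f_l\le(3/k)f_{\lceil100l/k\rceil}$. The map $l\mapsto\lceil100l/k\rceil$ takes each value at most $k/100+1\le k/50$ times, and its values here are below $m$. Summing gives $G\le0.06(F+G)$, so $G\le0.07F$.

The first $d_m$ indices are also below $m$, and each has $f_l\ge kf_m/3$. Hence $d_mkf_m/3\le1.07F$, that is, $Lf_m\le3.21F/\psi$. Moreover, $f_j\le F/100$.

The first $j$ cells contribute at least $F/L$ to the expected value. The others contribute at most
$$\frac1L\sum_{l=j}^{L-1}f_l\le\frac{f_j+G+Lf_m}L\le\Big(0.08+\frac{3.21}\psi\Big)\frac FL.$$
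So $0.9$ times the fraction contributed by the first $j$ cells is at least
$$\frac{0.9}{1.08+3.21/\psi}\ge\frac\psi{1.2\psi+3.6}\ge\min\Big\{\frac\psi{18},\frac23\Big\}\ge h_j.\qquad∎$$

### B.4 Proof of Lemma 9

The construction uses only the sketches. Accuracy is needed only for the claims about shares and efficiency.

**A path for each agent.** Let $J=L/25$. We define continuous nondecreasing functions $\pi,w,\phi$ of $z\in[0,J]$, all zero at $z=0$. *Stage* $j$ is the interval $(j-1,j]$. In each third of it, one function moves linearly and the other two stay fixed:

1. first $\pi$ rises to $(d_j+1)/L$;
2. then $w$ rises to $1/g_j$;
3. then $\phi$ rises to $h_j$.

Let agent $i$ be at $z_i$, and write $j_i=\lceil z_i\rceil$. We record two facts.

First, if $w_i>0$, she has an *anchor* $r$ with $w_ig_r\le1$ and $\pi_i\ge(d_r+1)/L$. Take $r=j_i-1$ in the first third of a stage, and $r=j_i$ afterwards.

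Second, outside her first $j_i$ cells she neither flags nor bids as much as 1. She bids at least 1 in her first $j_i-1$ cells, and in her first $j_i$ cells during the last third. If $\sum_ij_i\le L/10$, then with probability at least $0.9$ no other agent flags or bids as much as 1. Lemma 8 now gives, for any order on the agents,
$$\sum_ij_i\le L/10\quad\Longrightarrow\quad s_i\ge\phi_i\ \text{ for all }i.\tag{2}$$

**Equalizing scores.** Fix any order, and consider the simplex $\sum_iz_i=J$. Some $z_i\ge J/n\ge1$, so some weight is positive. Also, $\sum_ij_i\le J+n\le L/10$.

The *score* $\max\{m_i,\phi_i\}$ is continuous and vanishes when $z_i=0$, while the largest score is at least $1/n$. Apply KKM to the sets on which each agent has the largest score. We obtain a point with
$$\max\{m_i,\phi_i\}=\sigma>0\qquad\text{for all }i.$$

**Case I: $\sigma\le0.55$.** We use the rule at this point. By Lemma 1 and (2), $s_i\ge\sigma\ge\max_jm_j$, so it is fair.

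*Flags are rare.* Suppose $j_i\ge1$ is not tame. Then $\phi_i=h_{j_i}$ throughout the stage. Since $\phi_i<0.6\le2\gamma/3$, the minimum defining $h_{j_i}$ is attained by its first term. Therefore $d_{j_i}/L\le20\phi_i/k$.

By the choice of the factors $\gamma$, at most one such agent has $\phi_i=\sigma$. Every other such agent has $m_i=\sigma\ge\phi_i$. So their values $\phi_i$ sum to at most $1+\sigma\le2$. Including the agents at tame indices,
$$P:=\sum_i\pi_i\le\frac{101n}L+\frac{100}{kL}\sum_ij_i+\frac{40}k\le\frac{51}k.\tag{3}$$

*Efficiency.* Define $\lambda_i,\Delta_i$ by Lemma 2(b) at agent $i$'s anchor, and set both to zero if $w_i=0$. Let
$$(V_i,B_i)=\begin{cases}(0,0)&\text{if }i\text{ flags},\\(\lambda_iv_i,\ b_i)&\text{otherwise}.\end{cases}$$

We check the conditions of Lemma 3. Condition 1 holds because an agent who flags wins unless someone else flags, which independently has probability at most $P$. Condition 3 follows from Lemma 2(b) and $nk/L\le1/k$.

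For condition 2, let $\mathcal E$ be the event that nobody flags. On $\mathcal E$, the winner maximizes $B_i$. Conditioning on $\mathcal E$ keeps the $B_i$ independent and stochastically increases each of them. Thus
$$\mathbb EB_I\ge\Pr[\mathcal E]\cdot\mathbb E[\max_iB_i\mid\mathcal E]\ge(1-P)\mu.\tag{4}$$

Finally, some agent $i$ is in her first $j_i-1$ cells with probability at least $1-e^{-(J-n)/L}\ge0.039$. If also nobody flags, then $\max_iB_i\ge1$. So $\mu\ge0.039-P\ge1/50$, and Lemma 3 bounds the loss by $(51+28\cdot51)/k\le1480/k$.

**Case II: $\sigma>0.55$.** At most one agent has mass $\sigma$. Call her $i^*$, choosing $i^*$ arbitrarily if there is none. Every other agent has $\phi_i=\sigma$. We modify the rule in three ways:

* move each $i\ne i^*$ back to the first point of her path at which $\phi_i=1/2$;
* move $i^*$ forward to $z=J$;
* put $i^*$ last in the order.

Now $\sum_ij_i\le2J+n\le L/10$, so (2) applies. Each $i\ne i^*$ is in a tame stage, because $\phi$ increases only in tame stages. As in (3),
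$$P:=\sum_{i\ne i^*}\pi_i\le11/k.$$

*Fairness.* By (2), every $i\ne i^*$ has share at least $1/2$. So does $i^*$ if she had $\phi_{i^*}=\sigma$. Otherwise her mass was $\sigma$. The first two modifications do not reduce it, and the third matters only when another agent flags. Her new mass, and hence her share, is at least $0.55-P\ge1/2$. By Lemma 1, the rule is fair.

*Efficiency.* Define $\lambda_i,\Delta_i,V_i,B_i$ as in Case I, with one exception. When $i^*$ flags, set
$$B_{i^*}=k/2,\qquad V_{i^*}=\min\{\lambda_{i^*}v_{i^*},\,k/2\}.$$
Her anchor is $J$, with $\lambda_{i^*}=1/f_J$, and she flags exactly her first $d_J+1$ cells. In the first $d_J$ of them, Lemma 2(a) gives $V_{i^*}\ge e^{-12/k}B_{i^*}$. In the last one, add $k/2$ to $\Delta_{i^*}$. Then $\sum_i\mathbb E\Delta_i\le(n+1)k/L\le1/k$, so condition 3 holds.

Because $i^*$ is last, any agent who flags wins unless a different agent outside $\{i^*\}$ flags. This gives condition 1.

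Let $\mathcal E$ now be the event that no agent $i\ne i^*$ flags. On $\mathcal E$, their bids are at most $k/2$ by Lemma 2(b), so the winner again maximizes $B_i$. The argument for (4) gives condition 2.

Lastly, $B_{i^*}\ge1$ in her first $J$ cells, so $\mu\ge1/25$. Lemma 3 bounds the loss by $(11+28\cdot26)/k<1480/k$. ∎

## C Proofs Missing from Section 5

### C.1 Proof of Theorem 10

Suppose such an algorithm exists. Use the steep family of Appendix B.1 with $a=np=1/(2\sqrt k)$. Then $\theta=2a^2\le a\le1/2$ and $K=\lfloor\theta T/(20n)\rfloor$.

For each set $S$ of $\nu$ agents, take the instance with $\alpha_i=\tau$ on $S$, $\alpha_i=\theta$ elsewhere, and $\epsilon=\tau/(2k)$. With high probability, the common allocation $A$ has $|A_i|=T/n+o(T)$ and is $(1-\frac1{60\sqrt k})$-PO in all these instances.

Consider the instance of the set $S$ from Lemma 6. As before, we first ignore $\tau$ and $\epsilon$, and we suppress $o(T)$ terms. A member of $S$ then values only her top items, at 1 each. An outsider values every item at $\theta$, plus 1 if it is top for her.

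Each $i\in S$ keeps her top items, receives $M_i$, and releases everything else. The released items outside $\bigcup_iM_i$ form a pool of size at least
$$\nu\Big(\frac{(1-a)T}n-K\Big)\ge0.475\,\frac{\nu T}n.$$

The outsiders lose at most $\nu K$ items, each worth at most $3/2$ to its owner. Every pool item is worth at least $\theta$ to every outsider. So all their losses can be repaid with at most $\frac{3\nu K}{2\theta}\le0.075\,\nu T/n$ pool items. At least $0.4\,\nu T/n\ge T/25$ pool items remain, and we divide these evenly among the outsiders.

* A member of $S$ had utility at most $pT$, and gains $K=apT/10$.
* An outsider had utility at most $(a+\theta)T/n\le2aT/n$, and gains at least $\theta T/(25n)$.

Every agent improves by a factor of at least $1+a/25-o(1)=1+\frac1{50\sqrt k}-o(1)$. For small enough $\tau$ and large $T$, the true factors exceed $1+\frac1{59\sqrt k}\ge(1-\frac1{60\sqrt k})^{-1}$. This is a contradiction. ∎

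### C.2 Proof of Theorem 11

We use a simpler path, again starting from $\pi=w=0$. In the first half of stage $j$, $\pi$ rises linearly to $j/L$. In the second half, $w$ rises linearly to $1/g_j$. Thus $z/L\le\pi\le\lceil z\rceil/L$.

Fix any order on the agents. On the simplex $\sum_iz_i=L/\sqrt k$, some weight is positive, the masses are continuous, and $m_i=0$ when $z_i=0$. Applying KKM to the sets on which each agent has the largest mass gives a point where all masses are $1/n$. The rule at this point is fair by Lemma 1, and $P:=\sum_i\pi_i$ lies in $[1/\sqrt k,\,2/\sqrt k]$.

Suppose the sketches are accurate, and consider an agent in stage $j$ with $w>0$. Her anchor is $r=j-1$ in the first half of the stage and $r=j$ in the second. In both cases, $wg_r\le1$ and $\pi\ge r/L\ge(d_r+1)/L$. Define $\lambda,\Delta$ by Lemma 2(b), and set both to zero for an agent with $w=0$. For every agent, put
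$$V=\min\{\lambda v,1\},\qquad B=\begin{cases}1&\text{if she flags},\\b&\text{otherwise}.\end{cases}$$

An agent who does not flag has $b\le1$ and $\lambda v\le1$. So the winner always maximizes $B$, and $\lambda v-V$ is nonzero only on flagged items. Conditions 1 and 2 of Lemma 3 follow.

Lemma 2(b) gives the inequality in condition 3 on unflagged items. Flagged items lie in the first $j$ cells. In the first $j-1$ cells, we claim that $\lambda v\ge\lambda f_{j-1}\ge e^{-12/k}$, so that $|V-B|\le12/k$. If $r=j-1$, then $\lambda f_{j-1}=1$. If $r=j$, then Lemma 2(a) and $g_{j-1}/g_j\le k$ give
$$\lambda f_{j-1}\ge e^{-12/k}\,wg_{j-1}\ge e^{-12/k}.$$
In cell $j$, add 1 to $\Delta$. This also covers an agent with $w=0$, who can flag only in cell 1. Now $\sum_i\mathbb E\Delta_i\le n(k+1)/L\le1/k$, so condition 3 holds.

Finally,
$$\mu\ge\Pr[\text{someone flags}]\ge1-e^{-1/\sqrt k}\ge\frac1{2\sqrt k}.$$
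Lemmas 3 and 4 give a balanced EF algorithm with loss at most
$$\frac2{\sqrt k}+\frac{28(1+2\sqrt k)}k+\frac2k\le\frac{60}{\sqrt k}.\qquad∎$$

## D Proofs Missing from Section 6

### D.1 Proof of Proposition 12

Choose $\delta>0$ with $1/n+n\delta<c(1-\delta)$. Each item has a class $l\in\{1,\dots,n\}$, common to all agents, with probability proportional to $M^l$. An agent of *type* $r\in\{1,\dots,n\}$ has base value $(4k)^{-l}$ for class $l\le r$, and $\tau(4k)^{-l}$ for class $l>r$. Her value is the base value plus $\epsilon U_{i,t}$, where the $U_{i,t}$ are independent and uniform on $[0,1]$.

Choose $M$ large, then $\tau$ small, then $\epsilon<\tau(4k)^{-n}/(2k)$. These choices can ensure that, for every $r$, the base values of class $r$ make up more than a $1-\delta$ fraction of a type-$r$ agent's expected value. The family consists of all $n^n$ assignments of types.

Giving each item to an agent who ranks it best among the items seen so far uses only 1-queries. By DKW, on all but $o(T)$ items this selects the agent with the largest $U_{i,t}$. Each class is then split evenly up to $o(T)$, and the noise gives each agent an advantage of order $T$ for her own bundle. So this algorithm is EF with high probability.

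Now consider any $k$-query algorithm that is EF with high probability on the family. Every $k$-query is decided lexicographically by the class counts and then by the noise, whatever the types. The algorithm therefore produces a common allocation under the usual coupling, and with high probability that allocation is EF in all the instances.

With high probability, a type-$r$ agent who holds a fraction $x$ of class $r$ has at most a fraction $x+\delta$ of her total value. Envy-freeness gives her at least $1/n$. Since every agent may have every type, each agent holds at least a fraction $1/n-\delta$ of every class, and hence at most $1/n+(n-1)\delta$.

Take the instance in which agent $i$ has type $i$. Each agent receives at most a fraction $1/n+n\delta$ of her total value. Giving all of class $i$ to agent $i$ would give everyone at least $1-\delta$. So the allocation is not $c$-PO. ∎
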